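\documentclass[preprint,a4paper,11pt,number,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newdefinition{rmk}{Remark}
\newproof{pf}{\bf Proof}
\DeclareMathOperator{\osc}{osc}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}
\begin{frontmatter}
\title{Sharp dimension-free convergence criteria for the row and column balancing method in a transportation problem with additional constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alternating rescaling of rows and columns (the Sinkhorn method) is a cheap way to find an admissible plan for a large transportation problem with prohibited cells. Rotin, Gusakov and Gusakov proved that it converges geometrically when the initial residual is small compared with the smallest row total, so their convergence region shrinks as the dimension grows. We replace this assumption by a condition on pairs of columns which does not require a small residual. Under this condition the relative error of every entry decreases with ratio $e^{-\alpha/28}$, where $\alpha$ is computed from the input. No constant depends on the dimension or on the smallest total. The threshold in the condition and the linear dependence on $\alpha$ are both optimal. For nearly balanced data we find the exact worst-case ratio. For sparse matrices we strengthen the recent spectral criterion of He: the logarithm of the dimension is replaced by a mixing time of the input, the ratio is bounded a priori, and the totals are arbitrary. An example shows that the spectral criterion alone cannot give a dimension-free ratio.
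\end{abstract}
\end{frontmatter}

\section{Introduction}

A simple iterative method is most useful when its running time can be predicted from the data. For large problems such a prediction has value only if neither its assumptions nor its constants deteriorate with the dimension. We look for predictions of this kind in a problem that Rotin, Gusakov and Gusakov \cite{RGG} studied in connection with the reconciliation of sales forecasts.

A non-negative $n\times m$ matrix $\bm A=(a_{ij})$, $n,m\ge2$, holds forecasts by client and by product. It has to be corrected so that it agrees with given client totals $p_i$ and product totals $q_j$, and its zeros must be kept:
\begin{gather}
J(\bm X)\equiv\|\bm X-\bm A\|_2\to\min, \label{J}\\
\sum_j x_{ij}=p_i,\qquad \sum_i x_{ij}=q_j,\qquad
x_{ij}\ge0,\qquad x_{ij}=0\ \text{ if }a_{ij}=0. \label{adm}
\end{gather}
Matrices that satisfy (\ref{adm}) are called admissible. Matrix norms are taken entrywise, and the data are divided by their common total, so that $\sum_ip_i=\sum_jq_j=1$.

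In \cite{RGG} an approximate solution is obtained by balancing the rows and the columns in turn. The analysis uses the residual and the overlap of the normalized columns $\hat x_{ij}=x_{ij}/\sum_{i'}x_{i'j}$:
\begin{gather*}
V(\bm X)=\sum_i\Big|\sum_jx_{ij}-p_i\Big|+\sum_j\Big|\sum_ix_{ij}-q_j\Big|,\\
\epsilon_p(\bm X)=\min_{j,k}\sum_i\min\{\hat x_{ij},\hat x_{ik}\}.
\end{gather*}
(In \cite{RGG} the overlap is written equivalently as a minimum over subsets of indices.) Theorem~1 of \cite{RGG} gives geometric convergence under a condition slightly stronger than
\begin{equation}
\epsilon_p(\bm A)>0,\qquad V(\bm A)\le\tfrac12\,\epsilon_p(\bm A)\min_ip_i . \label{old}
\end{equation}
The ratio supplied by its proof is at least $1-\epsilon_p(\bm A)^2$. Since $\min_ip_i\le1/n$, the permitted residual tends to zero as the problem grows.

Our main result, Theorem~\ref{T1}, removes the smallness assumption and bounds the relative error of each entry by an expression that does not contain the dimension. Theorem~\ref{T2} gives the best possible ratio for nearly balanced data. Under (\ref{old}), both theorems apply after one iteration. Theorem~\ref{T3} treats sparse matrices and extends the criterion of He \cite{He3}, which is the closest recent result. The consistency of (\ref{adm}) is a conclusion of these theorems and is never assumed. Section~4 shows in what sense the estimates are sharp, and Section~5 compares them with earlier work.

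\section{The balancing algorithm and analysis of its convergence}

Put $\bm X^{(0)}=\bm A$ and, for odd $s$,
\begin{equation}
x^{(s)}_{ij}=\frac{p_i\,x^{(s-1)}_{ij}}{\sum_l x^{(s-1)}_{il}},\qquad
x^{(s+1)}_{ij}=\frac{q_j\,x^{(s)}_{ij}}{\sum_{i'} x^{(s)}_{i'j}}. \label{alg}
\end{equation}
These two steps form one iteration. We write $\bm Y=\bm X^{(1)}$ and $b_{ij}=y_{ij}/q_j$.

Products, quotients and inequalities of vectors are componentwise. We set $\osc f=\max f-\min f$, $\av fq=\sum_jq_jf_j$, and $\varrho(z)=\max z/\min z$ for $z>0$. The Dobrushin coefficient of a stochastic, possibly rectangular, matrix $\bm M$ is
\[
\tau(\bm M)=\max_{0\le f\le1}\osc(\bm Mf)=\max_{j,k}\sum_l(M_{jl}-M_{kl})_+ .
\]
It satisfies $\osc(\bm Mf)\le\tau(\bm M)\osc f$, and $\|e\bm M\|_1\le\tau(\bm M)\|e\|_1$ for every row vector $e$ with zero sum \cite{Sen}. Note that $\epsilon_p(\bm X)=1-\tau(\hat{\bm X}^{\top})$.

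For $s\ge1$ let $e^{(s)}$ be the vector of column residuals of $\bm X^{(s)}$ if $s$ is odd, and of row residuals if $s$ is even. It has zero sum, and $\|e^{(s)}\|_1=V(\bm X^{(s)})$. For odd $s$, (\ref{alg}) gives
\begin{equation}
e^{(s+1)}_i=-\sum_je^{(s)}_j\frac{x^{(s+1)}_{ij}}{q_j},\qquad
e^{(s+2)}_j=-\sum_ie^{(s+1)}_i\frac{x^{(s+2)}_{ij}}{p_i}. \label{res}
\end{equation}
Also, each step moves the matrix, in the norm $\|\cdot\|_1$, by the absolute sum of the residuals that it removes. These observations give three inequalities used in \cite{RGG}:
\begin{gather}
V(\bm X^{(s+1)})\le V(\bm X^{(s)}),\quad
\|\bm X^{(s+1)}-\bm X^{(s)}\|_1\le V(\bm X^{(s)})\quad(s\ge0), \label{mono}\\
V(\bm X^{(s+1)})\le\big(1-\epsilon_p(\bm X^{(s+1)})\big)V(\bm X^{(s)})\quad(s\text{ odd}). \label{dob}
\end{gather}

\begin{theorem}\label{T1}
Suppose that
\begin{itemize}
\item[a)] every row and every column of $\bm A$ has a positive entry;
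\item[b)] $p>0$ and $q>0$;
\item[c)] for all columns $j$ and $k$,
\begin{equation}
\sum_{i:\;a_{ik}=0}y_{ij}<q_j. \label{crit}
\end{equation}
\end{itemize}
Then the number
\begin{equation}
\alpha=\alpha(\bm A)\equiv\max_{0\le\eta\le1}\ \min_{j,k}\Big\{\eta-\sum_i(\eta\,b_{ij}-b_{ik})_+\Big\} \label{alpha}
\end{equation}
is positive, and $\bm X^{(s)}$ converges to an admissible matrix $\bar{\bm X}$ with exactly the zeros of $\bm A$. For all integers $t\ge0$ and $s\ge2t+1$,
\begin{gather}
\max_{i,j:\;a_{ij}>0}\ \max\Big\{\frac{x^{(s)}_{ij}}{\bar x_{ij}},\frac{\bar x_{ij}}{x^{(s)}_{ij}}\Big\}\le1+\frac2\alpha\,e^{-\alpha t/28}, \label{main1}\\
V(\bm X^{(s)})\le\frac{13}\alpha\,e^{-\alpha t/56}\,V(\bm A). \label{main2}
\end{gather}
\end{theorem}

\begin{pf}
The expression in braces in (\ref{alpha}) is at most $\eta(1-\sum_{i:\,a_{ik}=0}b_{ij})$, with equality for small $\eta$. Hence c) is equivalent to $\alpha>0$. Take a maximizing $\eta$; then $\alpha\le\eta\le1$. Put $\Gamma=1/\eta\ge1$ and $g=\alpha/\eta\le1$, so that $g/\Gamma=\alpha$. By (\ref{alpha}), for every vector $\varphi\ge0$ and all $j,k$,
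\begin{equation}
\sum_ib_{ij}\varphi_i\le(1-g)\max\varphi+\Gamma\sum_ib_{ik}\varphi_i. \label{har}
\end{equation}

\emph{Construction of the limit.} For a vector $w>0$ define
\[
H_i(w)=\frac{p_i}{\sum_jy_{ij}/w_j},\qquad F_j(w)=\sum_ib_{ij}H_i(w).
\]
Each $H_i(w)$ is a weighted harmonic mean of the $w_j$. If $w^0=(1,\dots,1)$ and $w^{t+1}=F(w^t)$, then by induction
\begin{equation}
x^{(2t+1)}_{ij}=\frac{y_{ij}H_i(w^t)}{w^t_j},\qquad
x^{(2t+2)}_{ij}=\frac{y_{ij}H_i(w^t)}{w^{t+1}_j}. \label{repr}
\end{equation}
A matrix $(y_{ij}h_i/w_j)$ has totals $p$ and $q$ exactly when $h=H(w)$ and $F(w)=w$. Suppose $w$ is such a fixed point, normalized by $\max w=1$. Then (\ref{har}) with $\varphi=h$ gives $1\le1-g+\Gamma\min w$, so $w\in[\alpha,1]^m$.

To see that a fixed point exists, replace $y_{ij}$ by $(1-\varepsilon)y_{ij}+\varepsilon p_iq_j$, where $0<\varepsilon<1$. This preserves the row sums and does not increase any term $(\eta b_{ij}-b_{ik})_+$, so (\ref{har}) remains true. By Sinkhorn's theorem \cite{Sin}, a positive matrix can be brought to any positive totals with equal sums by positive row and column multipliers. Thus the perturbed map has a fixed point in $[\alpha,1]^m$ with maximum $1$. A limit point as $\varepsilon\to0$ is a fixed point $w$ of $F$ with the same properties. We put $h=H(w)$ and $\bar x_{ij}=y_{ij}h_i/w_j$.

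\emph{Comparison with a linear iteration.} This step holds for any positive fixed point and does not use c). Define stochastic matrices by
\[
(\bm Lf)_i=\sum_j\frac{\bar x_{ij}}{p_i}f_j,\qquad
(\bm K\psi)_j=\sum_i\frac{\bar x_{ij}}{q_j}\psi_i,\qquad \bm P=\bm K\bm L .
\]
Let $z^t=w^t/w$, $R_t=\varrho(z^t)$ and $\zeta^t=H(w^t)/h$. Then $\zeta^t=1/\bm L(1/z^t)$ and $z^{t+1}=\bm K\zeta^t$. So all components of $\zeta^t$ and $z^{t+1}$ lie between $\min z^t$ and $\max z^t$. Therefore $R_t$ does not increase, and by (\ref{repr})
\begin{equation}
R_t^{-1}\bar x_{ij}\le x^{(s)}_{ij}\le R_t\,\bar x_{ij},\qquad s\ge2t+1. \label{sand}
\end{equation}
As observed in \cite{He3}, the inequality between the harmonic and arithmetic means gives
\begin{equation}
z^{t+1}\le\bm Pz^t,\qquad 1/z^{t+1}\le\bm P(1/z^t). \label{comp}
\end{equation}

\emph{The entries.} By the definition of $\bar{\bm X}$ we have $\bm Lw=h$ and $w_j(\bm K\psi)_j=\sum_ib_{ij}h_i\psi_i$. Since $w\le1$, inequality (\ref{har}) with $\varphi=h\psi$ gives the hypothesis of Lemma~\ref{L1} below. Hence
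\[
\tau(\bm P^N)\le\tfrac12,\qquad N=\lfloor16/\alpha\rfloor .
\]
By (\ref{comp}), $R_{t+N}\le\max(\bm P^Nz^t)\cdot\max(\bm P^N(1/z^t))$, and Lemma~\ref{L2} yields $R_{t+N}-1\le\frac9{16}(R_t-1)$. As $R_0\le1/\alpha$ and $\ln(16/9)>16/28$,
\begin{equation}
R_t-1\le\frac1\alpha\Big(\frac9{16}\Big)^{\lfloor t/N\rfloor}\le\frac2\alpha\,e^{-\alpha t/28}. \label{Rt}
\end{equation}
Together with (\ref{sand}), this proves (\ref{main1}) and the convergence.

\emph{The residual.} By (\ref{res}), $e^{(2t+3)}=e^{(2t+1)}\bm P_t$, where the matrix
\[
(\bm P_t)_{jl}=\sum_i\frac{x^{(2t+2)}_{ij}x^{(2t+3)}_{il}}{q_jp_i}
\]
is stochastic. By (\ref{sand}), $\bm P_t\ge R_t^{-2}\bm P$ entrywise. Let $\nu$ be the least integer with $(9/16)^\nu\le\alpha^2/48$. For $t\ge\nu N$, (\ref{Rt}) gives $R_t\le1+1/(3N)$, and so
\[
\bm P_t\cdots\bm P_{t+N-1}\ge e^{-2/3}\bm P^N\ge\tfrac12\bm P^N.
\]
This product is therefore the average of $\bm P^N$ and a stochastic matrix, and its Dobrushin coefficient is at most $3/4$. With (\ref{mono}) we obtain, for $s\ge2t+1$,
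\begin{equation}
V(\bm X^{(s)})\le\min\big\{1,(3/4)^{\lfloor t/N\rfloor-\nu}\big\}\,V(\bm A). \label{Vt}
\end{equation}
Finally, $(4/3)^{\nu+1}\le\frac{16}9\sqrt{48}/\alpha<13/\alpha$ and $(3/4)^{t/N}\le e^{-\alpha t/56}$. This gives (\ref{main2}). $\Box$
\end{pf}

The next lemma is the main step. The coefficient $\tau(\bm K)$ may equal $1$, so (\ref{dob}) need not give any contraction. We follow instead the extremes of a vector after adding a multiple of $w$ to it. The use of an auxiliary function is in the spirit of Harris' theorem \cite{HM}.

\begin{lemma}\label{L1}
Let $\bm L$ and $\bm K$ be stochastic matrices of sizes $n\times m$ and $m\times n$. Let $w>0$, $\max w=1$, $h=\bm Lw$ and $0<g\le1\le\Gamma$. Suppose that for all $\psi\ge0$ and all $j,k$
\begin{equation}
w_j(\bm K\psi)_j\le(1-g)\max(h\psi)+\Gamma(\bm K\psi)_k. \label{hyp}
\end{equation}
Then $\tau((\bm K\bm L)^N)\le1/2$ for $N=\lfloor16\Gamma/g\rfloor$.
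\end{lemma}

\begin{pf}
Let $0\le f^0\le1$, $f^{t+1}=\bm K\bm Lf^t$ and $\omega_t=\osc f^t$. Assume that $\omega_N>1/2$, so that $1\ge\omega_0\ge\dots\ge\omega_N>1/2$. Define
\[
S(f)=\max_j(f_j+w_j/4),\qquad \xi_t=S(f^t)+S(-f^t)-\omega_t .
\]
Thus $\xi_t$ is the sum of the two numbers $S(\pm f^t)-\max(\pm f^t)$, each of which lies in $[0,1/4]$. We claim that for $0\le t<N$
\begin{align}
g\,\xi_{t+1}&\le(1-g/2)(\omega_t+\xi_t-\omega_{t+1}-\xi_{t+1})+\Gamma(\omega_t-\omega_{t+1}), \label{A}\\
g/8&\le g\,\xi_t+\Gamma(\omega_t-\omega_{t+1}). \label{B}
\end{align}
Adding a constant to $f^t$ changes neither claim, so we take $\min f^t=0$. Write $\phi=\bm Lf^t$. Then $0\le\phi\le\omega_t$ and $f^{t+1}=\bm K\phi$. Since $h=\bm Lw$,
\begin{equation}
\phi+h/4\le S(f^t),\qquad-\phi+h/4\le S(-f^t). \label{hull}
\end{equation}

To prove (\ref{A}), let $j$ attain the maximum in $S(f^{t+1})$, and let $k$ attain $d=\min f^{t+1}\ge0$. Put
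\[
v=f^{t+1}_j-\frac{w_j}4=S(f^{t+1})-\frac{w_j}2,\qquad U=S(f^t)-v,\qquad\psi=(\phi-v)_+ .
\]
Both $S(f^t)$ and $S(f^{t+1})$ exceed $1/2$. Hence $0\le v<\max f^t\le S(f^t)$, and $U>0$. We estimate the three terms of (\ref{hyp}):
\begin{itemize}
\item $w_j(\bm K\psi)_j\ge w_j(f_j^{t+1}-v)=w_j^2/4$;
\item $h\psi\le h(U-h/4)_+\le U^2$, by (\ref{hull});
\item $\psi\le\phi\,U/S(f^t)\le2U\phi$, because $\phi\le S(f^t)$ and $v\ge0$; hence $(\bm K\psi)_k\le2Ud$.
\end{itemize}
Thus $w_j^2/4\le U\big((1-g)U+2\Gamma d\big)$. Bounding the geometric mean of the two factors by their arithmetic mean gives $w_j/2\le(1-g/2)U+\Gamma d$. We substitute $U=S(f^t)-S(f^{t+1})+w_j/2$ and use $S(f^{t+1})-\max f^{t+1}\le w_j/4$:
\begin{multline*}
g\big(S(f^{t+1})-\max f^{t+1}\big)\le\frac{g\,w_j}4\\
\le\Big(1-\frac g2\Big)\big(S(f^t)-S(f^{t+1})\big)+\Gamma(\min f^{t+1}-\min f^t).
\end{multline*}
The two outer expressions do not change when a constant is added to $f^t$, so the inequality between them also holds for $-f^t$. The sum of the two inequalities is (\ref{A}).

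Inequality (\ref{B}) is clear if $\xi_t\ge1/8$. Otherwise (\ref{hull}) shows that $\min\{\phi,\omega_t-\phi\}\ge h/4-1/8$. Put
\[
\psi'=\min\Big\{\frac1{2h},\,8\phi\Big\},\qquad
\psi''=\min\Big\{\frac1{2h},\,8(\omega_t-\phi)\Big\}.
\]
Each component of $\psi'+\psi''$ equals $1/h_i$, or equals $8\omega_t$, or is at least $1/(2h_i)+2h_i-1$. In all three cases it is at least $1$. Choose $j$ with $w_j=1$. Apply (\ref{hyp}) to $\psi'$ with $k$ minimizing $f^{t+1}$, and to $\psi''$ with $k$ maximizing $f^{t+1}$. Adding the results, we get
\[
1\le1-g+8\Gamma(\min f^{t+1}+\omega_t-\max f^{t+1})=1-g+8\Gamma(\omega_t-\omega_{t+1}),
\]
and (\ref{B}) follows.

Now sum (\ref{B}) over $1\le t\le N-1$, and bound $\sum g\xi_t$ by the sum of (\ref{A}) over $0\le t\le N-2$. The sums telescope. Since $\omega_0+\xi_0\le3/2$ and $1/2<\omega_t\le1$,
\[
(N-1)\,g/8\le(1-g/2)+\Gamma/2+\Gamma/2 .
\]
Hence $N+3\le8(1+\Gamma)/g\le16\Gamma/g$, which contradicts the choice of $N$. $\Box$
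\end{pf}

The second lemma is a variant of the Kantorovich inequality.

\begin{lemma}\label{L2}
Let $\bm M$ be stochastic with $\tau(\bm M)\le1/2$, and let $z>0$, $R=\varrho(z)$. Then $(\bm Mz)_j\,(\bm M(1/z))_k\le1+\frac9{16}(R-1)$ for all $j,k$.
\end{lemma}

\begin{pf}
After scaling, $z=1+(R-1)f$ with $0\le f\le1$. By convexity, $1/z\le\big(1+(R-1)(1-f)\big)/R$. Since $(\bm Mf)_j+1-(\bm Mf)_k\le3/2$, the inequality between the geometric and arithmetic means bounds the product by
\[
\frac{\big(1+\frac34(R-1)\big)^2}R=1+\frac{9R-1}{16R}(R-1).\qquad\Box
\]
\end{pf}

\begin{rmk}\label{R1}
Any iterate may be taken as the initial matrix, and after one iteration the column sums are exact. Suppose that $\bm A$ has column sums $q_j$ and row sums $r_i$. Then $b_{ij}=(p_i/r_i)\hat a_{ij}$, and the choice $\eta=1$ gives
\begin{equation}
\alpha\ge1-(1-\epsilon_p(\bm A))\max_i(p_i/r_i). \label{aeps}
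\end{equation}
Thus Theorem~\ref{T1} applies as soon as
\begin{equation}
r_i>(1-\epsilon_p(\bm A))\,p_i\quad\text{for all }i. \label{rel}
\end{equation}
This condition restricts only relative errors, and only from one side. In particular, it holds if $V(\bm A)<2\,\epsilon_p(\bm A)\min_ip_i$.
\end{rmk}

\begin{rmk}\label{R2}
Let $a_{ij}=p_iq_j\chi_{ij}$ with $0\le\chi_{ij}\le1$, and let $0<\eta\le1$. Suppose that $\sum_jq_j\chi_{ij}\ge\gamma>0$ for all $i$, and $\sum_{i:\,\chi_{ik}\ge\eta}p_i\ge\gamma'$ for all $k$. Here $b_{ij}=p_i\chi_{ij}/\sum_lq_l\chi_{il}$. The term $(\eta b_{ij}-b_{ik})_+$ vanishes if $\chi_{ik}\ge\eta$ and is at most $\eta p_i/\gamma$ otherwise. Hence
\[
\alpha\ge\eta\,(\gamma+\gamma'-1)/\gamma .
\]
For a pattern $\chi$ of zeros and ones we may take $\eta=1$.
\end{rmk}

\begin{rmk}
The function of $\eta$ maximized in (\ref{alpha}) is concave, and one value of it costs $O(nm^2)$ operations. Condition c) holds for every positive matrix. It can also hold when $\epsilon_p(\bm A)=0$: the matrix $\left(\begin{smallmatrix}1&0&1\\0&1&1\end{smallmatrix}\right)$ with uniform totals has $\alpha=1/4$.
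\end{rmk}

When the relative errors are bounded on both sides, the numerical constants of Theorem~\ref{T1} can be removed.

\begin{theorem}\label{T2}
Let a) and b) hold, and let $\bm A$ have column sums $q_j$ and row sums $r_i$. If $\lambda\equiv(1-\epsilon_p(\bm A))\,\varrho(p/r)<1$, then $\alpha\ge1-\lambda$ and
\[
V(\bm X^{(2t+2)})\le\lambda\,V(\bm X^{(2t)}),\qquad t=0,1,2,\dots
\]
\end{theorem}

\begin{pf}
The first claim follows from (\ref{aeps}), since $\min(p/r)\le1$. Write $\epsilon=\epsilon_p(\bm A)$; note that $\epsilon\ge1-\lambda>0$.

Let $\bm X$ be obtained from $\bm A$ by positive row multipliers $u_i$ and any positive column multipliers, and put $v_j=\sum_iu_i\hat a_{ij}$. Whatever the column sums of $\bm A$ are, we have
\begin{equation}
\varrho(v)\le\epsilon+(1-\epsilon)\varrho(u),\qquad
\epsilon_p(\bm X)\ge\frac{\epsilon}{\epsilon+(1-\epsilon)\varrho(u)}. \label{two}
\end{equation}
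The first inequality follows from $\osc v\le(1-\epsilon)\osc u$ and $\min v\ge\min u$. For the second, fix $j,k$ and let $d=\sum_iu_i\min\{\hat a_{ij},\hat a_{ik}\}\ge\epsilon\min u$. Both $v_j$ and $v_k$ are at most $d+(1-\epsilon)\max u$, and the overlap of the normalized columns $j,k$ of $\bm X$ is at least $d/\max\{v_j,v_k\}$.

In our case $x^{(2t+2)}_{ij}=u^t_ia_{ij}/v^t_j$, where $v^t$ corresponds to $u^t$ as above and $u^0=p/r$. Moreover, $u^{t+1}_i$ equals $p_i/r_i$ times a weighted harmonic mean of the $v^t_j$. By (\ref{two}),
\[
\varrho(u^{t+1})\le\epsilon\,\varrho(p/r)+\lambda\,\varrho(u^t).
\]
Induction gives $\varrho(u^t)\le\epsilon\,\varrho(p/r)/(1-\lambda)$ for all $t$. The second inequality in (\ref{two}) then gives $\epsilon_p(\bm X^{(2t+2)})\ge1-\lambda$. It remains to apply (\ref{dob}) and (\ref{mono}). $\Box$
\end{pf}

\begin{cor}\label{C1}
Let a), b) and (\ref{old}) hold, and put $\epsilon=\epsilon_p(\bm A)$. Then Theorems~\ref{T1} and~\ref{T2} apply to the initial matrix $\bm X^{(2)}$, with $\alpha\ge\epsilon/3$ and $\lambda\le1-\epsilon/3$.
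\end{cor}

\begin{pf}
By (\ref{old}) and (\ref{mono}), the row sums $r$ of either $\bm A$ or $\bm X^{(2)}$ satisfy $\sum_i|r_i/p_i-1|\le\epsilon/2$. Hence $\varrho(p/r)\le(1-\epsilon/2)^{-1}$ for both matrices. By (\ref{two}), $1-\epsilon_p(\bm X^{(2)})\le(1-\epsilon)/(1-\epsilon^2/2)$. For $\bm X^{(2)}$ we therefore have
\[
\lambda\le\frac{1-\epsilon}{(1-\epsilon/2)(1-\epsilon^2/2)}\le1-\frac\epsilon3 .
\]
The last inequality reduces to $2(1-\epsilon)^2+\epsilon^2(3-\epsilon)\ge0$. $\Box$
\end{pf}

In a sparse matrix most pairs of columns have no common row, and their overlap has to be measured after several steps. Let $c_j$ be the column sums of $\bm Y$, and put
\[
\beta_+=\max(c/q),\quad\beta_-=\min(c/q),\quad\kappa=\frac{\beta_+}{\beta_-},\quad
Q_{jl}=\sum_i\frac{y_{ij}y_{il}}{c_jp_i}.
\]
Then $1/\kappa\le\beta_-\le1\le\beta_+\le\kappa$. The largest singular value of the matrix $\bm G=(y_{ij}/\sqrt{p_ic_j})$ is $1$; let $\sigma$ be the second. The stochastic matrix $\bm Q$ is self-adjoint for the weights $c$, its spectrum is non-negative, and its second eigenvalue is $\sigma^2$. Equivalently, $1-\sigma^2$ is the largest constant such that
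\begin{equation}
\sum_{i,j}y_{ij}(f_j-\phi_i)^2\ge(1-\sigma^2)\min_{v\in\mathbb R}\sum_jc_j(f_j-v)^2\quad\text{for all }f,\phi. \label{poin}
\end{equation}

\begin{theorem}\label{T3}
Let a) and b) hold, and suppose that for some integer $T\ge1$
\begin{equation}
\kappa^T\,\tau(\bm Q^T)\le\tfrac12 . \label{mix}
\end{equation}
Such a $T$ exists if and only if $\kappa\sigma^2<1$. Put
\[
\delta=1-\sigma\sqrt\kappa,\qquad
\Lambda=\frac{\kappa^2}{\delta^2}\,\min\Big\{4\kappa^T,\ \frac1{(\min q)^2}\Big\}.
\]
Then $\bm X^{(s)}$ converges to an admissible matrix $(y_{ij}h_i/w_j)$ with $\Lambda^{-1}\le h_i/w_j\le\Lambda$ for all $i,j$, and
\begin{equation}
V(\bm X^{(2t+1)})\le2\Lambda\exp\Big(-\frac{1-\sigma^2}{4\kappa\Lambda}\,t\Big),\qquad t\ge0. \label{main3}
\end{equation}
Moreover, $1-\sigma^2\ge\delta\ge1/(4T)$, so all the constants are controlled by $\kappa$ and $T$ alone.
\end{theorem}

\begin{pf}
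We have $\sigma^{2T}\le\tau(\bm Q^T)\le\sigma^{2T}/\sqrt{\min c}$. The lower bound is obtained by testing an eigenvector. The upper bound holds because, by the Cauchy inequality, row $j$ of $\bm Q^T$ differs from $c$ by at most $\sigma^{2T}/\sqrt{c_j}$ in the norm $\|\cdot\|_1$. This proves the claim about the existence of $T$. It also shows that (\ref{mix}) implies $1-\sigma^2\ge\delta\ge1-2^{-1/(2T)}\ge1/(4T)$.

By Lemma~\ref{L3} below, every positive fixed point $w$ of $F$ satisfies
\begin{equation}
\av wq\av{1/w}c\le\kappa/\delta^2. \label{mom}
\end{equation}
As $\min c\ge\min q/\kappa$, it follows that $\varrho(w)\le\kappa^2/(\delta\min q)^2$. The same bound applies to the positive matrices with entries $(1-\varepsilon)y_{ij}+\varepsilon p_ic_j$. Indeed, they have the same row and column sums as $\bm Y$, and $\sigma$ is replaced by $(1-\varepsilon)\sigma$. Letting $\varepsilon\to0$ as in Theorem~\ref{T1}, we obtain a positive fixed point $w$ of $F$. Let $h=H(w)$.

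The number $h_i$ is a harmonic mean of the $w_j$ with weights $y_{ij}/p_i$, and $w_jq_j/c_j$ is an arithmetic mean of the $h_i$ with weights $y_{ij}/c_j$. Therefore
\begin{equation}
w\le\beta_+\bm Qw,\qquad1/w\le\beta_-^{-1}\bm Q(1/w). \label{sub}
\end{equation}
For $f\ge0$ we have $\max\bm Q^Tf\le\av fc+\tau(\bm Q^T)\max f$. Iterating (\ref{sub}) and using (\ref{mix}), we find
\[
\max w\le2\beta_+^T\av wc,\qquad\max(1/w)\le2\beta_-^{-T}\av{1/w}c .
\]
Since $\av wc\le\kappa\av wq$, (\ref{mom}) gives $\varrho(w)\le4\kappa^{T+2}/\delta^2$. Thus $\varrho(w)\le\Lambda$, and the bounds on $h_i/w_j$ follow.

The rest of the proof follows \cite{He3}. Let $\bar{\bm X}$, $\bm P$ and $z^t$ be as in the proof of Theorem~\ref{T1}, and let $\bar\sigma^2$ be the second eigenvalue of $\bm P$. We have $\bar x_{ij}\ge y_{ij}/\Lambda$ and $c\ge q/\kappa$. Comparing (\ref{poin}) with its analogue for $\bar{\bm X}$ gives
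\[
1-\bar\sigma^2\ge\frac{1-\sigma^2}{\kappa\Lambda}.
\]
The potential $\Phi_t=\av{(z^t)^2}q\av{(z^t)^{-2}}q-1$ satisfies
\begin{equation}
\Phi_{t+1}\le\frac{1+\bar\sigma^4}2\,\Phi_t,\qquad V(\bm X^{(2t+1)})\le2\sqrt{\Phi_t} \label{pot}
\end{equation}
(see the Appendix). Since $\Phi_0\le\Lambda^2$ and $(1+\bar\sigma^4)/2\le e^{-(1-\bar\sigma^2)/2}$, we obtain (\ref{main3}). Finally, $\Phi_t\to0$ forces $\varrho(z^t)\to1$, so $\bm X^{(s)}\to\bar{\bm X}$ by (\ref{sand}). $\Box$
\end{pf}

\begin{lemma}\label{L3}
If $w>0$ and $F(w)=w$, then
\[
\sigma\ge\kappa^{-1/2}-\big(\av wq\av{1/w}c\big)^{-1/2}.
\]
\end{lemma}

\begin{pf}
Let $h=H(w)$ and $[\phi,f]=\sum_{i,j}y_{ij}\phi_if_j$. The fixed point equations give
\[
W\equiv\av wq=\av hp,\qquad W'\equiv\av{1/w}c=\av{1/h}p,\qquad[h,1/w]=1.
\]
By the inequality between power means,
\[
\sum_j\frac{y_{ij}}{p_i}w_j^{1/2}\ge h_i^{1/2},\qquad
\sum_i\frac{y_{ij}}{c_j}h_i^{-1/2}\ge\Big(\frac{w_jq_j}{c_j}\Big)^{-1/2}.
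\]
These estimates and the Cauchy inequality yield
\begin{align*}
[h^{1/2},w^{1/2}]&\ge W, & [h^{1/2},w^{-1/2}]&\le1,\\
[h^{-1/2},w^{1/2}]&\le\sqrt{W'\av wc}, & [h^{-1/2},w^{-1/2}]&\ge\sqrt{\beta_-}\,W'.
\end{align*}
Consider the determinant of the $2\times2$ matrix formed by these four positive numbers. The second exterior power of $\bm G$ has operator norm $1\cdot\sigma$. Hence the determinant is at most $\sigma$ times the product of the Euclidean norms of the four vectors $\sqrt p\,h^{\pm1/2}$ and $\sqrt c\,w^{\pm1/2}$. So
\[
\sqrt{\beta_-}\,WW'-\sqrt{W'\av wc}\le\sigma\,W'\sqrt{W\av wc}.
\]
It remains to divide by $W'\sqrt{W\av wc}$ and to use $\av wc\le\beta_+W$. $\Box$
\end{pf}

\begin{rmk}
If in addition $\kappa^T\le4/3$, then $\Lambda$ can be replaced by $7/3$ in Theorem~\ref{T3}. Indeed, (\ref{sub}) and Lemma~\ref{L2} with $\bm M=\bm Q^T$ give $\varrho(w)\le\frac43\big(1+\frac9{16}(\varrho(w)-1)\big)$.
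\end{rmk}

\section{Estimation of the distance from the original matrix}

The method does not minimize (\ref{J}), so it is useful to know in advance how far it can move the data. The bound in \cite[Corollary~1]{RGG} that holds for all iterations is at least $\min_ip_i/\epsilon_p(\bm A)$, however small the residual is. Theorem~\ref{T1} gives a bound proportional to the residual.

\begin{cor}\label{C2}
Under the conditions of Theorem~\ref{T1}, put $C(\alpha)=112\,\alpha^{-1}(4+\ln\alpha^{-1})$. Then for every $s$ and every admissible $\bm X$,
\[
J(\bm X^{(s)})\le\|\bm X^{(s)}-\bm A\|_1\le C(\alpha)\,V(\bm A)\le2\,C(\alpha)\,\|\bm X-\bm A\|_1 .
\]
\end{cor}

\begin{pf}
By (\ref{mono}) and (\ref{Vt}),
\[
\|\bm X^{(s)}-\bm A\|_1\le V(\bm A)+2\sum_{t\ge0}V(\bm X^{(2t+1)})\le\big(1+2N(\nu+4)\big)V(\bm A).
\]
Here $N\le16/\alpha$ and $\nu\le8+3.5\ln\alpha^{-1}$, so the factor is at most $C(\alpha)$. For the last inequality, note that each of the two sums in $V(\bm A)$ is at most $\|\bm X-\bm A\|_1$. $\Box$
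\end{pf}

Thus, in the norm $\|\cdot\|_1$, the correction $\bar{\bm X}-\bm A$ is optimal up to a factor that depends only on $\alpha$.

\section{Test problems}

Two families of problems, both of which can be analysed by hand, show the limits of what can be proved.

The first family concerns Theorems~\ref{T1} and~\ref{T2}. For $0<\epsilon<1$, $0<\mu\le1/2$ and $1-\epsilon<\theta<1/\mu$, let
\[
\bm A=\begin{pmatrix}1-\mu&\epsilon\mu\\0&(1-\epsilon)\mu\end{pmatrix},\qquad
p=(1-\theta\mu,\ \theta\mu),\qquad q=(1-\mu,\ \mu).
\]
The column sums are exact and $\epsilon_p(\bm A)=\epsilon$. Each of the conditions (\ref{crit}) and (\ref{rel}) is equivalent to $\theta<1$. For $\xi_t=x^{(2t)}_{12}$, formulas (\ref{alg}) give
\begin{gather*}
\frac1{\xi_{t+1}}=\frac{\vartheta}{\xi_t}+\frac1{p_1q_2},\qquad
V(\bm X^{(2t)})=2\,|\xi_t-(1-\theta)\mu|,\\
\vartheta=\frac{p_2q_1}{p_1q_2}=\theta\,\frac{1-\mu}{1-\theta\mu}=\lambda\,\frac{1-\mu}{1-\mu+\epsilon\mu},
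\end{gather*}
with $\lambda$ as in Theorem~\ref{T2}. There are three cases.
\begin{itemize}
\item If $\theta>1$, then $p_2>q_2$, and no admissible matrix exists.
\item If $\theta=1$, then $V(\bm X^{(2t)})\sim2\mu(1-\mu)/t$, and the convergence is not geometric. So equality cannot be allowed in (\ref{crit}) or (\ref{rel}), for any $\epsilon\in(0,1)$. Here $V(\bm A)=2\epsilon\min_ip_i$, so the constant $2$ in Remark~\ref{R1} is also the best possible.
\item If $\theta<1$, the asymptotic ratio is exactly $\vartheta$. Moreover $\alpha=1-\theta$, by (\ref{aeps}) and the first line of the proof of Theorem~\ref{T1}. Let $\mu\to0$ with $\epsilon$ fixed. If $\theta$ is fixed, then $\vartheta\to1-\alpha$, so the exponents in Theorem~\ref{T1} are optimal up to absolute factors. If instead $\lambda$ is fixed, then $\vartheta\to\lambda$, so the ratio in Theorem~\ref{T2} cannot be decreased at all.
\end{itemize}

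The second family concerns Theorem~\ref{T3}. Fix $1<\theta\le1.002$, let $\ell$ be a large integer, and put $\mu=(\theta-1)4^{-\ell}$. The columns are labelled $0,1,\dots,2\ell$ and $*$. Each row of $\bm A$ has two equal non-zero entries. For $1\le i\le2\ell$, row $i$ has $2^{-i}$ in columns $i-1$ and $i$. Two extra rows have $\mu$ in columns $0,*$ and in columns $*,2\ell$ respectively. Let $p$ be the vector of row sums, so that $\bm Y=\bm A$. The total lies between $1$ and $3$, and we omit the division by it.

Put $w_j=\theta^j$ and $w_*=\theta^\ell$, and let $q$ be the vector of column sums of $\bar x_{ij}=y_{ij}H_i(w)/w_j$. Then $F(w)=w$. With $\eta=1/(1+\theta^\ell)$, column $*$ of $\bar{\bm X}$ has the entries $2\mu\eta$ and $2\mu(1-\eta)$, so $q_*=c_*$.

We first check the hypothesis of Theorem~\ref{T3}. In the first $2\ell$ rows, $\bar x_{ij}/y_{ij}\in[\theta^{-1},\theta]$. In columns $0$ and $2\ell$, the entry of the extra row, in either matrix, is at most $\theta-1$ times the other entry of $\bm Y$ in that column. Hence $\theta^{-2}\le c_j/q_j\le\theta^2$ and $\kappa\le\theta^4$.

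To estimate $\sigma$, take $f$ with $f_0=0$, and let $E=\sum_{j=1}^{2\ell}2^{-j}f_j^2$ and $D=\sum_{j=1}^{2\ell}2^{-j}(f_j-f_{j-1})^2$. The triangle inequality gives $\sqrt E\le\sqrt{E/2}+\sqrt D$, so $E\le12D$. Therefore $\sum_jc_jf_j^2\le24D+2\mu f_*^2$, whereas the left side of (\ref{poin}) is at least $(D+\mu f_*^2)/2$. Thus $1-\sigma^2\ge1/48$ and $\kappa\sigma^2<0.99$ for all $\ell$. Since $\min c\ge\mu$, condition (\ref{mix}) holds with $T=O(\ell)$.

Nevertheless, the convergence is exponentially slow. We have $P_{**}\ge(1-\eta)^2$ and $z^0=1/w\le1$. So (\ref{comp}) and $q\bm P=q$ give
\[
z^t_*\le\theta^{-\ell}+2\eta t\le(1+2t)\theta^{-\ell},\qquad
\frac{q_0}{z^t_0}\le\sum_jq_jw_j<\frac52 .
\]
As $q_0\ge1/2$, it follows that $z^t_0/z^t_*\ge\theta^\ell/(5+10t)$. By (\ref{repr}), this is the factor by which the quotient of the entries in columns $*$ and $0$ of the first extra row exceeds its limit. Consequently
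\[
\|\bm X^{(2t+1)}-\bar{\bm X}\|_1\ge\mu\eta=e^{-O(\ell)}\qquad\text{as long as }15+30t\le\theta^\ell .
\]
Suppose that $V(\bm X^{(2t+1)})\le Ce^{-\gamma t}$ for all $t$, with $C=e^{O(\ell)}$ and $0<\gamma\le1$. By (\ref{mono}), the distance above is at most $4C\gamma^{-1}e^{-\gamma t}$, which forces $\gamma=O(\ell\,\theta^{-\ell})$.

Hence an exponential dependence on $T$ in (\ref{main3}) cannot be avoided. In particular, bounds on $\kappa$ and $\sigma$ alone do not give a dimension-free ratio, even when $\kappa$ is arbitrarily close to $1$. For rational $\theta$, splitting the rows and columns into equal parts turns these problems into square ones with uniform totals and the same $\kappa$, $\sigma$ and residuals.

\section{Conclusions}

Procedure (\ref{alg}) has a long history under the names of iterative proportional fitting, RAS and the Sinkhorn--Knopp algorithm. For positive matrices, Franklin and Lorenz \cite{FL} obtained an a priori ratio from Birkhoff's contraction theorem. That ratio becomes $1$ when the matrix has a zero, which is the case of interest here. For matrices with zeros, Knight \cite{Kn} expressed the asymptotic ratio through the second singular value of the limit. Non-asymptotic estimates were proved in \cite{QGGU,GQYU} and \cite[Theorem~1.1]{He3}. They involve the limit or the size of the scaling factors, and these are the quantities that Theorems~\ref{T1} and~\ref{T3} bound from the input.

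Criteria stated in terms of the input are mainly of two kinds. The first kind is spectral. Kwok, Lau and Ramachandran \cite{KLR} studied a gradient method and, for a fixed spectral gap, required a relative imbalance $O(1/\log n)$; see also \cite{Ram}. The threshold $\kappa\sigma^2<1$ is due to He \cite[Theorem~1.4]{He3}. For square matrices with uniform totals, he showed that it implies the existence of a scaling with factors at most $C_0n^\beta$, where $C_0$ and $\beta$ depend on $\kappa$ and $\delta$. His iteration bound keeps the spectral gap of the limit as a parameter. Under the same hypothesis, Theorem~\ref{T3} bounds the factors by $\kappa^2\delta^{-2}\min\{4\kappa^T,n^2\}$. So the exponent is at most $2$ for all $\kappa$ and $\delta$, and the dimension disappears when $T$ is bounded. The theorem also gives an explicit ratio and allows arbitrary totals.

The second kind assumes density. He \cite{He1,He2} proved fast convergence when the row and column densities add up to more than $1$. His explicit iteration bounds contain the excess over $1$ to the powers $-5$ and $-6$ respectively, and the bound in \cite{He2} is dimension-free after a preliminary scaling. For patterns of zeros and ones, Remark~\ref{R2} reaches the same threshold with the power $-1$, up to a logarithm, and controls every entry. For general weights his density condition does not imply c), and we do not claim to cover that case.

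Sums of the form used in (\ref{alpha}) are known as hockey-stick divergences, and they define generalized Dobrushin coefficients of linear Markov operators \cite{BBGG}. Arguments of Harris type were applied to the Sinkhorn method in \cite{ADM}, for positive kernels. In Lemma~\ref{L1} zeros are allowed, and the auxiliary function is the unknown scaling vector itself. This is what carries a condition on the first iterate over to the limit with no loss in the order of the rate.

We have not optimized the numerical constants in Theorem~\ref{T1} or the power of $\kappa^T$ in Theorem~\ref{T3}. The extension to arrays with more than two indices, proposed in \cite{RGG}, is not treated here.

\section{Appendix}

We derive (\ref{pot}). The first inequality and its proof are due to He \cite{He3}, who stated them for uniform totals. We repeat the argument with weights.

All averages below use the weights $q$. Write $z=z^t$ and $\mu=\bar\sigma^4$. The matrix $\bm P$ is self-adjoint for these weights, and on vectors with zero mean its spectrum lies in $[0,\bar\sigma^2]$. By (\ref{comp}),
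\[
\langle(z^{t+1})^{\pm2}\rangle\le\mu\langle z^{\pm2}\rangle+(1-\mu)\langle z^{\pm1}\rangle^2 .
\]
Multiplying these two inequalities and using $\langle z^{\pm1}\rangle^2\le\langle z^{\pm2}\rangle$, we get
\[
1+\Phi_{t+1}\le\mu(1+\Phi_t)+(1-\mu)\langle z\rangle^2\langle z^{-1}\rangle^2 .
\]
By the Cauchy inequality,
\[
\langle z\rangle^2\langle z^{-1}\rangle^2
=\Big(\sum_{j,k}\frac{q_jq_k}2\Big(\frac{z_j}{z_k}+\frac{z_k}{z_j}\Big)\Big)^2
\le\sum_{j,k}\frac{q_jq_k}4\Big(\frac{z_j}{z_k}+\frac{z_k}{z_j}\Big)^2=1+\frac{\Phi_t}2 .
\]
This proves the first inequality in (\ref{pot}).

The column sums of $\bm X^{(2t+1)}$ are $q_jz^{t+1}_j/z_j$, and they add up to $1$. Hence, by (\ref{comp}) and the Cauchy inequality,
\[
V(\bm X^{(2t+1)})=2\big\langle(z^{t+1}/z-1)_+\big\rangle
\le2\sqrt{\langle(\bm Pz-z)^2\rangle\,\langle z^{-2}\rangle}.
\]
Since $\langle(\bm Pz-z)^2\rangle\le\langle z^2\rangle-\langle z\rangle^2$ and $\langle z\rangle^2\langle z^{-2}\rangle\ge1$, the expression under the root is at most $\Phi_t$. This proves the second inequality.

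\end{document}
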